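# Sharp Optimality Conditions for Semi-Infinite Programs via Lower Order Exact Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study when the exactness of a penalty function of order $p\in\,]0,1[$ for a semi-infinite program implies the first-order optimality condition on the linearized cone. A theorem of Yang, Chen and Zhou asserts this implication under second-order assumptions at the active indices. We show that it fails for every $p$, and replace it by two criteria on the slack of the constraint at the candidate point. One is for continuous constraint gradients, under an assumption on the active indices that is void when they have measure zero. The other is for Lipschitz gradients. Each is necessary and sufficient for the implication to hold for all programs of its class with the given slack. We then consider a nonzero polynomial slack of degree at most $k\ge2$ on a full-dimensional polytope with Lebesgue measure. For Lipschitz gradients, exactness of the integral of the $p$th power of the violation implies the optimality condition when $p>1-2/k$, with no second-order assumption. This range is sharp in every dimension. KKT multipliers exist when $p\ge1-1/k$, which is sharp for index sets of dimension at least two. For the $p$th power of the integral of the violation, the same statements hold with $k+1$ in place of $k$.

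## 1 Introduction

Semi-infinite programs (SIP, in short) arise when a constraint must hold for a continuum of parameters, as in approximation and engineering design; see [1]. Their Karush-Kuhn-Tucker (KKT, in short) conditions are usually derived from a constraint qualification.

Exact penalization offers a second route. For finitely many constraints, it was followed with $l_1$ penalties by Clarke [2] and Burke [3], and with penalties of order $p<1$ by Yang and Meng [4] and Meng and Yang [5]. Yang, Chen and Zhou [6] extended the approach to SIP and to generalized semi-infinite programs (GSIP, in short) by means of integral-type penalties. Their main theorem states that exactness, together with the second-order assumptions of [4], makes the derivative of the objective non-negative on the linearized cone.

In this paper, we will show that this theorem is false for every $p\in\,]0,1[$, because indices that are only nearly active can make the penalty exact on their own. We will then find what has to be required of these indices. Theorems 4.1 and 4.2 give conditions on the slack $-g(x^*,\cdot)$, for continuous and for Lipschitz gradients respectively, and show that no weaker condition on the slack suffices. If the active set has measure zero, the first condition yields KKT multipliers with an explicit bound, without second derivatives.

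Our main result, Theorem 5.1, determines the admissible orders $p$ when the slack is a nonzero polynomial of degree at most $k\ge2$ on a full-dimensional polytope, the measure is Lebesgue measure and the constraint gradient is Lipschitz. For the two integral-type penalties of [6], the sharp ranges are $p>1-2/k$ and $p>1-2/(k+1)$. They depend neither on the number of variables nor on the dimension of the index set. For the max-type penalty no such range exists, even when $k=4$.

Section 2 recalls earlier results, and Section 3 contains the counterexample. The two criteria are proved in Section 4 and the sharp exponents in Section 5. Section 6 gives an application to GSIP.

## 2 Literature Review

We consider the problem

$$\text{(SIP)}\qquad \min\ f(x)\quad\text{s.t.}\quad g(x,t)\le0,\ t\in\Omega .$$

Here $\Omega\subset\mathbb R^m$ is compact, $f$ is $C^1$ on $\mathbb R^n$, and $g$ and $\nabla_xg$ are continuous on $\mathbb R^n\times\Omega$. For a feasible point $x^*$, put

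$$a(t):=-g(x^*,t),\quad b(t):=\nabla_xg(x^*,t),\quad Z:=\{t\in\Omega:a(t)=0\},\quad \delta(t):=\operatorname{dist}(t,Z).$$

We call $a$ the *slack function*. We assume $Z\ne\emptyset$, since otherwise the problem is locally unconstrained. Let

$$D(x^*):=\{d\ne0:\langle b(t),d\rangle\le0\ \ \forall t\in Z\},\qquad Z_d:=\{t\in Z:\langle b(t),d\rangle=0\}.$$

The optimality condition studied in [6] is

$$\langle\nabla f(x^*),d\rangle\ge0\quad\forall d\in D(x^*).\tag{1}$$

By the Farkas lemma, it means that $-\nabla f(x^*)\in\operatorname{cl}\operatorname{cone}b(Z)$. The KKT condition requires finitely many $t^i\in Z$ and $y_i\ge0$ with

$$\nabla f(x^*)+\sum_iy_i\,b(t^i)=0.\tag{2}$$

It is stronger than (1) in general, and equivalent to (1) when $Z$ is finite. Constraint qualifications leading to these conditions are given by Hettich and Kortanek [1], Stein [7], and Mordukhovich and Nghia [8].

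Integral penalties for SIP go back to Pietrzykowski [9] and Conn and Gould [10]. For recent work on the max-type penalty of order one, see Bigi and Tomassini [11]. Let $\mu$ be a finite non-negative Borel measure with support $\Omega$, let $p\in\,]0,1[$, and write $u_+:=\max\{u,0\}$. The penalty functions of [6] are

$$F^p_{int}(x):=f(x)+\rho\int_\Omega g_+^p(x,t)\,d\mu(t),\qquad \bar F^p_{int}(x):=f(x)+\rho\Big(\int_\Omega g_+(x,t)\,d\mu(t)\Big)^p,$$

and $F^p_{max}(x):=f(x)+\rho\max_{t\in\Omega}g_+^p(x,t)$. Such a function is *exact* at $x^*$ if $x^*$ minimizes it locally for some $\rho>0$. In that case $x^*$ solves (SIP) locally. Put

$$g^{\circ\circ}(x^*,t;d):=\limsup_{y\to x^*,\,\lambda\downarrow0}\lambda^{-1}\langle\nabla_xg(y+\lambda d,t)-\nabla_xg(y,t),d\rangle .$$

Theorems 4.1 and 4.2 of [6] assert that exactness of $F^p_{int}$, respectively $\bar F^p_{int}$, implies (1) if one of the following holds for all $d\in D(x^*)$ and $t\in Z_d$:

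- $p>1/2$ and $g(\cdot,t)$ is $C^{1,1}$;
- $p=1/2$ and $g^{\circ\circ}(x^*,t;d)\le0$;
- $p<1/2$ and $g^{\circ\circ}(x^*,t;d)<0$.

All statements and numbers quoted from [6] are those of its manuscript version.

For nonlinear programs, Meng and Yang [5] weakened the assumptions of [4]. In [12] they characterized the penalty terms whose exactness forces the KKT condition, using the regular subdifferential of the penalty term. We share with these papers the strategy of showing that the penalty term has zero lower derivative along linearized feasible directions. The nearly active indices, which are our main concern, do not occur when $\Omega$ is finite.

Section 5 uses ideas from singularity theory. Lower bounds, in terms of the degree, for the integrability exponent of a complex polynomial are due to Ein and Mustaţă [13] and de Fernex, Ein and Mustaţă [14]. Obtaining polynomials of low degree from a vanishing theorem is a standard method; see Lazarsfeld [15, Section 10.1]. The comparison of real and complex integrability follows Saito [16].

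## 3 Penalty Functions and a Counterexample

To treat the three penalties together, let $q\in\{p,1,\infty\}$ and put

$$N(u):=\|u_+\|_{L^q(\mu)}^p,\qquad F_q(x):=f(x)+\rho N(g(x,\cdot)).$$

The values $q=p,1,\infty$ give $F^p_{int}$, $\bar F^p_{int}$ and $F^p_{max}$, respectively. In each case $N$ is monotone, subadditive and positively homogeneous of degree $p$. For $q\in\{p,1\}$ we set

$$\gamma:=q/p-q,$$

so that $\gamma=1-p$ for $F^p_{int}$ and $\gamma=(1-p)/p$ for $\bar F^p_{int}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

If $F_q$ is exact at $x^*$ with parameter $\rho$, and $d_\lambda\to d$ as $\lambda\downarrow0$, then

$$\langle\nabla f(x^*),d\rangle+\rho\liminf_{\lambda\downarrow0}\frac{N(g(x^*+\lambda d_\lambda,\cdot))}{\lambda}\ge0.\tag{3}$$

In all examples, $\mu$ is Lebesgue measure and $x^*=0$.

**Example 3.1.** Let $k\ge2$ be an integer and consider

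$$\min_{x\in\mathbb R}\ -x\quad\text{s.t.}\quad g(x,t)=t_1x-t_1^k-\tfrac1{16}x^2\le0,\quad t\in[0,1]^m.$$

Here $Z=\{t_1=0\}$ and $b=0$ on $Z$. Thus $D(0)=\mathbb R\setminus\{0\}$, and (1) fails for $d=1$. Moreover, $g^{\circ\circ}(0,t;d)=-d^2/8<0$ for all $t$ and all $d\neq0$.

Let $0<x\le1$ and $\tau:=x^{1/(k-1)}\ge x$. For $t_1\in[\tau/4,\tau/2]$ we have $t_1^{k-1}\le x/2$, and so

$$g(x,t)\ge\frac{\tau x}8-\frac{x^2}{16}\ge\frac{\tau^k}{16}.$$

Hence $N(g(x,\cdot))\ge c\,x^{(kp+p/q)/(k-1)}$. Since $f(x)\ge0$ for $x\le0$, the function $F_q$ is exact whenever $kp+p/q\le k-1$. In particular,

$$F^p_{int}\text{ is exact if }p\le1-\frac2k,\qquad \bar F^p_{int}\text{ is exact if }p\le1-\frac2{k+1}.$$

**Remark 3.1.** For any $p\in\,]0,1[$ and large $k$, this example contradicts Theorems 4.1 and 4.2 of [6]. The gap is at inequality (23) of [6], where a uniform bound for $g_+^p(x^*+\lambda d,t)/\lambda$ is inferred from pointwise convergence to zero. In the example, with $d=1$, the supremum of this quotient tends to infinity.

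The second-order assumptions do control the part of the integral over $Z$. We isolate the property that is needed:

**(S)** For each $d\in D(x^*)$ there are $d_\lambda\to d$ with $N(1_Z\,g(x^*+\lambda d_\lambda,\cdot))=o(\lambda)$ as $\lambda\downarrow0$.

The next proposition adapts the estimates of [4]. The use of a correction $z$ follows [5].

**Proposition 3.1.** *Let $q\in\{p,1\}$. Then (S) holds if $\mu(Z)=0$. It also holds if $\nabla_xg(\cdot,t)$ is Lipschitz near $x^*$, uniformly in $t\in Z$, and one of the following is satisfied:*

(i) *$p>1/2$;*

(ii) *$p=1/2$, and for each $d\in D(x^*)$ there is $z\in\mathbb R^n$ with $\langle b(t),z\rangle+g^{\circ\circ}(x^*,t;d)\le0$ for $\mu$-almost all $t\in Z_d$;*

(iii) *$\nabla^2_{xx}g$ exists and is continuous in $(x,t)$, and for each $d\in D(x^*)$ there is $z\in\mathbb R^n$ with $\langle b(t),z\rangle+g^{\circ\circ}(x^*,t;d)<0$ for all $t\in Z_d$.*

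**Proof:** The case $\mu(Z)=0$ is trivial. Otherwise take $d_\lambda=d+\lambda z/2$, with $z=0$ in case (i). Uniformly in $t\in Z$,

$$g(x^*+\lambda d_\lambda,t)=\lambda\langle b(t),d\rangle+\int_0^\lambda\langle\nabla_xg(x^*+sd,t)-b(t),d\rangle\,ds+\frac{\lambda^2}2\langle b(t),z\rangle+O(\lambda^3).$$

Write this as $\lambda\langle b(t),d\rangle+\lambda^2R_\lambda(t)$. Then $R_\lambda$ is uniformly bounded, and

$$\limsup_{\lambda\downarrow0}2R_\lambda(t)\le\langle b(t),z\rangle+g^{\circ\circ}(x^*,t;d).$$

The quantity in (S) is therefore $O(\lambda^{2p})$, which settles (i).

In case (ii), $\lambda^{-2}g_+(x^*+\lambda d_\lambda,t)$ is bounded on $Z$ and tends to zero almost everywhere there. By dominated convergence, the quantity in (S) is $o(\lambda^{2p})=o(\lambda)$.

In case (iii), $R_\lambda$ converges uniformly to a continuous function that is negative on the compact set $Z_d$. Thus, for small $\lambda$, $R_\lambda<0$ on a fixed relatively open set $U$ with $Z_d\subset U\subset Z$. On the compact set $Z\setminus U$ we have $\langle b(t),d\rangle\le-c$. Hence $g(x^*+\lambda d_\lambda,\cdot)\le0$ on $Z$ for small $\lambda$. $\square$

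## 4 Optimality Conditions of SIP

For $q\in\{p,1\}$, we measure the nearly active indices by

$$V(\varepsilon):=\mu\{t\in\Omega:0<a(t)\le\varepsilon\},\qquad M_0:=\liminf_{\varepsilon\downarrow0}\frac{V(\varepsilon)}{\varepsilon^\gamma}.$$

Let $\sigma(d):=\max_{t\in Z}\langle b(t),d\rangle_+$.

**Lemma 4.1.** *If $M_0<\infty$ and $d_\lambda\to d$, then*

$$\liminf_{\lambda\downarrow0}\lambda^{-1}N\big(1_{\Omega\setminus Z}\,g(x^*+\lambda d_\lambda,\cdot)\big)\le M_0^{p/q}\sigma(d).$$

**Proof:** Fix $\theta>\sigma(d)$. Uniformly in $t$,

$$g(x^*+\lambda d_\lambda,t)=-a(t)+\lambda\langle b(t),d\rangle+o(\lambda).$$

The compact set on which $\langle b(t),d\rangle\ge(\theta+\sigma(d))/2$ does not meet $Z$. So $a\ge c$ on this set, and $g(x^*+\lambda d_\lambda,t)<0$ there for small $\lambda$. Elsewhere, $g(x^*+\lambda d_\lambda,t)\le\theta\lambda-a(t)$ for small $\lambda$. Since $q+\gamma=q/p$, it follows that

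$$N\big(1_{\Omega\setminus Z}\,g(x^*+\lambda d_\lambda,\cdot)\big)\le\big((\theta\lambda)^qV(\theta\lambda)\big)^{p/q}=\theta\lambda\left(\frac{V(\theta\lambda)}{(\theta\lambda)^\gamma}\right)^{p/q}.$$

Divide by $\lambda$, take the lower limit, and let $\theta\downarrow\sigma(d)$. $\square$

**Theorem 4.1.** *Let $p\in\,]0,1[$ and $q\in\{p,1\}$.*

(i) *If $M_0<\infty$, (S) holds and $F_q$ is exact at $x^*$, then (1) holds.*

(ii) *If $M_0<\infty$, $\mu(Z)=0$ and $F_q$ is exact at $x^*$ with parameter $\rho$, then (2) holds with $\sum_iy_i\le\rho M_0^{p/q}$.*

(iii) *If $M_0=\infty$, then there is a linear SIP in one variable, with the same $\Omega$, $\mu$ and slack function, for which (S) holds, $F_q$ is exact and (1) fails.*

**Proof:** (i) Let $d\in D(x^*)$, so that $\sigma(d)=0$, and take $d_\lambda$ from (S). By subadditivity of $N$ and Lemma 4.1, the lower limit in (3) is zero.

(ii) By (3) and Lemma 4.1,

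$$\langle-\nabla f(x^*),d\rangle\le\rho M_0^{p/q}\sigma(d)\quad\forall d\in\mathbb R^n.$$

Now $\sigma$ is the support function of the compact convex set $B:=\operatorname{conv}(\{0\}\cup b(Z))$. Therefore $-\nabla f(x^*)\in\rho M_0^{p/q}B$, which is the assertion.

(iii) Put $\psi(\varepsilon):=N(1_{\Omega\setminus Z}(\varepsilon-a))$. Since $\psi(\varepsilon)\ge((\varepsilon/2)^qV(\varepsilon/2))^{p/q}$, we have $\psi(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$. Choose a strictly decreasing sequence $\lambda_j\to0$ such that

$$\psi(2^{-j}\lambda)\ge2\lambda\quad\text{for }0<\lambda\le\lambda_j .$$

As $r\downarrow0$, the continuous functions $\lambda\mapsto N(2^{-j}\lambda\min\{1,a/r\}-a)$ increase to the continuous function $\psi(2^{-j}\lambda)$. By Dini's theorem there is $r_j>0$ with

$$N(2^{-j}\lambda\min\{1,a/r_j\}-a)\ge\lambda\quad\text{for }\lambda\in[\lambda_{j+1},\lambda_j].$$

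The function $\beta:=\sum_{j\ge1}2^{-j}\min\{1,a/r_j\}$ is continuous and vanishes on $Z$. Take $f(x)=-x$, $g(x,t)=x\beta(t)-a(t)$ and $x^*=0$. Then $N(g(x,\cdot))\ge x$ on $]0,\lambda_1]$, so $F_q$ is exact. Since $g(x,t)=0$ for $t\in Z$, (S) holds and $1\in D(0)$. Thus (1) fails. $\square$

When $\Omega$ is finite, $V(\varepsilon)=0$ for small $\varepsilon$. This is why no such condition appears in [4, 5].

We next consider the following smoothness assumption, which allows more nearly active indices:

**(L)** $\nabla_xg$ is Lipschitz in $(x,t)$ on $U\times\Omega$, for some neighborhood $U$ of $x^*$.

The relevant quantity is now

$$M_1:=\liminf_{\lambda\downarrow0}\lambda^{-1}N(\lambda\delta+\lambda^2-a).$$

**Theorem 4.2.** *Let $p\in\,]0,1[$ and $q\in\{p,1,\infty\}$.*

(i) *If $M_1=0$, (L) holds and $F_q$ is exact at $x^*$, then (1) holds.*

(ii) *If $M_1>0$, then there is an SIP in one variable, with the same $\Omega$, $\mu$ and slack function, for which (L) holds, $F_q$ is exact and (1) fails.*

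**Proof:** (i) Let $d\in D(x^*)$, let $L\ge1$ be a Lipschitz constant in (L), and put $\theta:=L\|d\|$. Comparing $t$ with a nearest point of $Z$ gives $\langle b(t),d\rangle\le\theta\delta(t)$. Hence, for small $\lambda$,

$$g(x^*+\lambda d,t)\le\theta\lambda\,\delta(t)+(\theta\lambda)^2-a(t).$$

With $d_\lambda=d$, the lower limit in (3) is at most $\theta M_1=0$.

(ii) Take $f(x)=-x$, $g(x,t)=x\delta(t)+x^2-a(t)$ and $x^*=0$. Then (L) holds, and $N(g(x,\cdot))\ge cx$ for small $x>0$, so $F_q$ is exact. As $b=\delta$ vanishes on $Z$, (1) fails for $d=1$. $\square$

**Corollary 4.1.** *Let (L) hold. Suppose that $a\ge c\,\delta^r$ on $\Omega$ and that $\mu\{\delta\le\varepsilon\}\le C\varepsilon^\alpha$ for small $\varepsilon$, where $r\ge2$ and $\alpha\ge0$. If $p(r+\alpha/q)>r-1$ and $F_q$ is exact at $x^*$, then (1) holds.*

**Proof:** Let $\lambda\le1$. At a point where $\lambda\delta+\lambda^2>a$, either $\delta\le\lambda$ or $c\,\delta^{r-1}<2\lambda$. In both cases $\delta\le C\lambda^{1/(r-1)}$ and $\lambda\delta+\lambda^2\le C\lambda^{r/(r-1)}$. Thus

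$$N(\lambda\delta+\lambda^2-a)\le C\lambda^{p(r+\alpha/q)/(r-1)}=o(\lambda),$$

and Theorem 4.2 applies. $\square$

**Remark 4.1.** Let (L) hold, let $\mu$ be Lebesgue measure, and suppose that $Z$ is finite and $a\ge c\,\delta^2$. Then $r=2$ and $\alpha=m$. The KKT condition follows from exactness of $F^p_{int}$ for every $p$, of $\bar F^p_{int}$ for $p>1/(m+2)$, and of $F^p_{max}$ for $p>1/2$.

## 5 Optimality Conditions of SIP with a Polynomial Slack Function

In this section, unless stated otherwise, $\Omega\subset\mathbb R^m$ is a convex polytope with nonempty interior and $\mu$ is Lebesgue measure. The growth exponent $r$ of a polynomial can be exponentially large in $m$, as in Example 5.2 below. We therefore replace the growth condition of Corollary 4.1 by an integral estimate.

For a nonzero real polynomial $A$, put

$$\delta_A(t):=\min\{1,\operatorname{dist}(t,\Omega\cap A^{-1}(0))\},$$

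with $\delta_A=1$ if $A$ has no zero in $\Omega$. We first collect three known facts.

**Lemma 5.1.** *Let $A$ be a real polynomial of degree $j\ge1$.*

(i) *$\mu\{t\in\Omega:|A(t)|\le\varepsilon\}\le C\varepsilon^{1/j}$. Consequently, $|A|^{-s}$ is integrable on $\Omega$ if $0\le sj<1$.*

(ii) (Hoffman [17]) *If $u_1,u_2$ are real affine functions whose common real zeros are zeros of $A$, then $\delta_A\le C(|u_1|+|u_2|)$ on $\Omega$.*

(iii) (Luo and Sturm [18]) *If $j=2$, then $\delta_A\le C|A|^{1/2}$ on $\Omega$.*

**Proof:** (i) After a rotation, $A$ is a constant multiple of a monic polynomial of degree $j$ in $t_1$. With the other variables fixed, $|A|\le\varepsilon$ forces $t_1$ to lie within $C\varepsilon^{1/j}$ of one of the $j$ complex roots. Now apply Fubini's theorem.

Parts (ii) and (iii) are the cited error bounds, for a linear system and for one quadratic equation on a polytope. If the system has no solution in $\Omega$, they follow from compactness. $\square$

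The proof of the next lemma is the argument of Saito [16].

**Lemma 5.2.** *Let $u$ and $A$ be nonzero real polynomials and let $\gamma>0$. If $|u|^2|A|^{-2\gamma}$ is locally integrable on $\mathbb C^m$, then $|u||A|^{-\gamma}$ is locally integrable on $\mathbb R^m$.*

**Proof:** We use Hironaka's theorem [19] over $\mathbb R$; see [16, Section 1.2]. It gives a smooth variety $X'$ and a proper birational morphism $\pi$ from $X'$ to affine $m$-space, both defined over $\mathbb R$, with the following property. At each real point of $X'$ there are local coordinates $w$, defined over $\mathbb R$, in which $u\circ\pi$, $A\circ\pi$ and the Jacobian of $\pi$ are units times monomials $w^\alpha$, $w^\beta$ and $w^\kappa$.

Changing variables in the complex integral shows that $\prod_i|w_i|^{2(\alpha_i-\gamma\beta_i+\kappa_i)}$ is integrable near $0\in\mathbb C^m$. Hence $\alpha_i-\gamma\beta_i+\kappa_i>-1$ for all $i$. Therefore $\prod_i|w_i|^{\alpha_i-\gamma\beta_i+\kappa_i}$ is integrable near $0\in\mathbb R^m$. On real points, $\pi$ is proper and is a diffeomorphism outside null sets. A finite covering and the real change of variables finish the proof. $\square$

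**Lemma 5.3.** *Let $A$ be a real polynomial of degree $j\ge1$, and let $0<j\gamma<3$. Suppose that each irreducible factor of $A$ over $\mathbb C$ has multiplicity less than $1/\gamma$. Then there are real affine functions $u_1,u_2$ whose common real zeros are zeros of $A$, and such that $(|u_1|+|u_2|)|A|^{-\gamma}$ is locally integrable on $\mathbb R^m$. If $j\gamma<2$, one can take $u_1=u_2=1$.*

**Proof:** Increasing $\gamma$ slightly preserves the hypotheses and strengthens the conclusion. So we may assume that $\gamma$ is rational.

Let $H$ be the divisor of degree $j$ in complex projective space $\mathbb P^m$ defined by the homogenization of $A$. Let $\mathcal J$ be the multiplier ideal sheaf of $\gamma H$. A germ $u$ belongs to $\mathcal J$ exactly when $|u|^2|A_0|^{-2\gamma}$ is locally integrable, where $A_0$ is a local equation of $H$ [15, Section 9.3.D]. On $\mathbb P^m$, the Nadel vanishing theorem [15, Theorem 9.4.8] reads

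$$H^i(\mathbb P^m,\mathcal J(s))=0\quad\text{for all }i\ge1\text{ and all integers }s\text{ with }s+m+1>j\gamma.\tag{4}$$

Let $Y$ be the subscheme defined by $\mathcal J$. Its support lies in that of $H$. At a smooth point of the reduced hypersurface, $A_0$ is a unit times $w_1^\nu$ with $\nu\gamma<1$, so such a point is not in $Y$. Thus $Y$ is empty or $\dim Y\le m-2$. If $Y$ is empty, Lemma 5.2 gives the assertion with $u_1=u_2=1$.

Suppose that $Y\ne\emptyset$, so that $m\ge2$, and put $r:=\lfloor j\gamma\rfloor\le2$. The Hilbert polynomial $h(s)=\chi(\mathcal O_Y(s))$ is nonzero and has degree $\dim Y$. The sheaf $\mathcal O(s)$ has no higher cohomology for $s\ge-m$. Together with (4), this gives

$$h(s)=\dim H^0(\mathcal O(s))-\dim H^0(\mathcal J(s))\quad\text{for }s\ge r-m.\tag{5}$$

Hence $h$ vanishes at the $m-r$ integers $s$ with $r-m\le s\le-1$. It follows that

$$m-r\le\dim Y\le m-2,$$

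so $r=2$ and $\dim Y=m-2$. In particular, this case does not occur when $j\gamma<2$.

Since $Y\ne\emptyset$, we have $H^0(\mathcal J)=0$, and (5) gives $h(0)=1$. This value and the $m-2$ roots determine $h(s)=\binom{s+m-2}{m-2}$. Taking $s=1$ in (5), we find

$$\dim H^0(\mathcal J(1))=(m+1)-(m-1)=2.$$

As $A$ is real, this space of linear forms is invariant under conjugation, so it has a real basis. The common zeros of the basis form a linear space of dimension $m-2$ that contains the support of $Y$. The two sets coincide, because $\dim Y=m-2$. So this linear space lies in the support of $H$. Dehomogenize the basis to obtain $u_1,u_2$, and apply Lemma 5.2. $\square$

We can now prove the estimate behind the main theorem. Its exponents do not involve $m$.

**Proposition 5.1.** *Let $A$ be a nonzero real polynomial of degree $j$, and let $\gamma>0$.*

(i) *If $j\gamma<2$, then $\int_\Omega\delta_A|A|^{-\gamma}\,dt<\infty$.*

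(ii) *If $(j-1)\gamma<2$, then $\int_\Omega\delta_A^{1+\gamma}|A|^{-\gamma}\,dt<\infty$.*

**Proof:** Both statements are trivial for $j=0$, so let $j\ge1$.

(i) If all irreducible factors have multiplicity less than $1/\gamma$, apply Lemma 5.3. Otherwise some factor $\ell$ has multiplicity $\nu\ge1/\gamma>j/2$. It must have degree one and be proportional to its conjugate, so we may take it real. Write $A=\ell^\nu B$. By Lemma 5.1 (ii),

$$\delta_A|A|^{-\gamma}\le C|\ell|^{-(\nu\gamma-1)}|B|^{-\gamma}.$$

The non-negative numbers $\theta_1:=\nu\gamma-1$ and $\theta_2:=(j-\nu)\gamma$ have sum $j\gamma-1<1$. Choose $\theta\in\,]\theta_1,1-\theta_2[$. By Lemma 5.1 (i), the functions $|\ell|^{-\theta_1/\theta}$ and $|B|^{-\gamma/(1-\theta)}$ are integrable. Hölder's inequality gives the assertion.

(ii) We distinguish three cases.

*Case 1: $A=\ell B$ with $\ell$ real of degree one.* Then $\delta_A\le C|\ell|$ and $\delta_A\le\delta_B$. The integrand is at most $C\delta_B|B|^{-\gamma}$, and (i) applies to $B$.

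*Case 2: $j$ is even and $A$ is a constant multiple of $Q^{j/2}$, with $Q$ real of degree two.* By Lemma 5.1 (iii), the integrand is at most $C\delta_Q|Q|^{-(j-1)\gamma/2}$. Part (i) applies to $Q$ with the exponent $(j-1)\gamma/2<1$.

*Case 3: neither of these holds.* Then $j\ge3$, so $j\gamma<2j/(j-1)\le3$. Suppose that an irreducible factor has multiplicity $\nu\ge1/\gamma>(j-1)/2$. Then $\nu\ge j/2$, and the factor has degree at most two. If its degree is two, it is the only factor, hence real up to a scalar, and we are in Case 2. If it is a factor $\ell$ of degree one, it is not proportional to a real one. Then $A$ is a constant multiple of $(\ell\bar\ell)^{j/2}$, which is again Case 2.

So no such factor exists, and Lemma 5.3 applies. The assertion follows from $\delta_A^{1+\gamma}\le\delta_A\le C(|u_1|+|u_2|)$. $\square$

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^m$ be a convex polytope with nonempty interior, let $\mu$ be Lebesgue measure, and let $g(x^*,\cdot)$ be a nonzero polynomial of degree at most $k$, where $k\ge2$. Let $p\in\,]0,1[$. Suppose that $F^p_{int}$ is exact at $x^*$ and put $K:=k$, or that $\bar F^p_{int}$ is exact at $x^*$ and put $K:=k+1$.*

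(i) *If $p>1-2/K$ and (L) holds, then (1) holds. If in addition $m=1$, then (2) holds.*

(ii) *If $p\ge1-1/K$, then (2) holds. If $p>1-1/K$, then $\nabla f(x^*)=0$.*

*For every $k\ge2$, the range in (i) cannot be enlarged for any $m\ge1$, and the range for (2) in (ii) cannot be enlarged for any $m\ge2$. This is so even for polynomial $f$ and $g$.*

**Proof:** Let $q=p$ or $q=1$, according to the penalty function.

(i) If $q=p$, the hypothesis says that $k\gamma<2$, and $q/p=1$. If $q=1$, it says that $(k-1)\gamma<2$, and $q/p=1+\gamma$. Since $\delta\le C\delta_a$, Proposition 5.1 shows in both cases that $\delta^{q/p}a^{-\gamma}$ is integrable on $\Omega$.

By subadditivity,

$$N(\lambda\delta+\lambda^2-a)\le N(\lambda\delta-a/2)+N(\lambda^2-a/2).\tag{6}$$

The sets $E_\lambda:=\{a<2\lambda\delta\}$ do not meet $Z$, and they decrease to the empty set as $\lambda\downarrow0$. Therefore

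$$\int_\Omega(\lambda\delta-a/2)_+^q\,dt\le\int_{E_\lambda}(\lambda\delta)^q\Big(\frac{2\lambda\delta}a\Big)^\gamma dt=2^\gamma\lambda^{q/p}\int_{E_\lambda}\delta^{q/p}a^{-\gamma}\,dt=o(\lambda^{q/p}).$$

So the first term on the right of (6) is $o(\lambda)$.

By Lemma 5.1 (i), the second term is at most $C\lambda^{e}$ for small $\lambda$, where $e:=2p+2p/(kq)$. If $q=p$, then $e>p+2/k>1$. If $q=1$, then $e=2p(k+1)/k>2(k-1)/k\ge1$.

Thus $M_1=0$, and Theorem 4.2 gives (1). When $m=1$, the set $Z$ is finite, so (2) follows.

(ii) The inequality $p\ge1-1/K$ is equivalent to $\gamma\le1/k$. By Lemma 5.1 (i), $\mu(Z)=0$ and $V(\varepsilon)\le C\varepsilon^{1/k}$ for small $\varepsilon$. Hence $M_0<\infty$, and $M_0=0$ if $p>1-1/K$. Apply Theorem 4.1 (ii).

The sharpness of (i) is Example 3.1. The sharpness of (ii) is Example 5.1 below. $\square$

**Example 5.1.** Let $m\ge2$ and $p<1-1/K$, which means that $p+p/(kq)<1$. For a positive integer $j$, consider

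$$\min_{x\in\mathbb R^2}\ -x_1\quad\text{s.t.}\quad t_2x_1-t_2^{j+1}x_2-t_1^k\le0,\quad t\in[0,1]^m.$$

The slack function is $t_1^k$. The vector $(1,0)$ is not a non-negative combination of the vectors $(s,-s^{j+1})$, $s\in[0,1]$. So (2) fails.

Let $0<x_1\le1$, $|x_2|\le1$ and $\tau:=(x_1/2)^{1/j}$. If $t_2\in[\tau/2,\tau]$ and $t_1^k\le\tau x_1/8$, then $g(x,t)\ge\tau x_1/8$. Hence

$$N(g(x,\cdot))\ge c\,x_1^{e_j},\qquad e_j:=\Big(1+\frac1j\Big)\Big(p+\frac p{kq}\Big)+\frac p{jq}.$$

For large $j$ we have $e_j\le1$, and $F_q$ is exact.

**Remark 5.1.** Consider $F^p_{int}$ in the setting of Theorem 5.1, with (L). The conclusion of [6, Theorem 4.1] holds without any sign condition on $g^{\circ\circ}$ in these cases:

- for all $p\in\,]0,1[$, if $k=2$;
- for $p=1/2$, if $k\le3$;
- for all $p>1/2$, if $k\le4$.

By Example 3.1, none of these degrees can be raised, even under the sign conditions. The zero polynomial, excluded in Theorem 5.1, has $M_0=0$ and is covered by Theorem 4.1 (i) under (S).

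**Remark 5.2.** The proof also restricts when exactness can occur. Suppose that $F^p_{int}$ is exact, $p>1-2/k$ and $\nabla f(x^*)\ne0$. Then $a$ has a real factor of degree one and multiplicity at least $1/(1-p)$. Otherwise, Lemma 5.3 would make $a^{-\gamma}$ integrable. This gives $V(\varepsilon)=o(\varepsilon^\gamma)$, and Theorem 4.1 (ii) would force $\nabla f(x^*)=0$.

The last two examples show that Theorem 5.1 (i) extends neither to the max-type penalty nor to arbitrary convex index sets.

**Example 5.2.** On $[0,1]^m$, let $f(x)=-x$ and $g(x,t)=t_1x-a(t)$, where

$$a(t)=t_m^4+\sum_{i<m}(t_{i+1}-t_i^2)^2.$$

Then $Z=\{0\}$ and (1) fails. Put $r:=2^{m+1}$. For $0<x\le1$, take $s:=(x/2)^{1/(r-1)}$ and $t_i:=s^{2^{i-1}}$. This gives $g(x,t)=sx-s^r=(x/2)^{r/(r-1)}$. So $F^p_{max}$ is exact for all $p\le1-2^{-m-1}$, although $a$ has degree four.

**Example 5.3.** For a positive integer $j$, let $\Omega=\{t\in[0,1]^2:t_2\ge t_1^j\}$, $f(x)=-x$ and $g(x,t)=t_1x-t_2^k$. Again $Z=\{0\}$ and (1) fails. For $0<x\le1$, put $\tau:=(x/8)^{1/(jk-1)}$. Then $g(x,t)\ge\tau^{jk}$ on the rectangle $[\tau/4,\tau/2]\times[\tau^j/2,\tau^j]\subset\Omega$. Hence

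$$N(g(x,\cdot))\ge c\,x^{(jkp+(j+1)p/q)/(jk-1)}.$$

The exponent tends to $p+p/(kq)$ as $j\to\infty$. So for each $p<1-1/K$, the function $F_q$ is exact when $j$ is large.

## 6 Optimality Conditions of GSIP

We return to general $\Omega$ and $\mu$, and consider

$$\min\ f(x)\quad\text{s.t.}\quad g(x,t)\le0\ \text{ for all }t\in\Omega\text{ with }v_i(x,t)\le0,\ i=1,\dots,l,$$

where $f$ is $C^1$ and $g,v_1,\dots,v_l$ are $C^2$ on $\mathbb R^n\times\mathbb R^m$. Following [6], we use the augmented Lagrangian of Rockafellar [20] for the lower level problem:

$$\bar g(x,t,\eta,c):=g(x,t)-\frac1{2c}\sum_{i=1}^l\big([cv_i(x,t)+\eta_i]_+^2-\eta_i^2\big).$$

Example 3.1 also contradicts [6, Theorem 5.1 (i)]. To see this, add the lower level constraint $v_1\equiv-1$ and take the multiplier $0$. Then $\bar g=g+\eta^2/(2c)\ge g$ for $\eta<c$, so exactness persists in the variables $(x,\eta,c)$.

For a corrected statement, suppose that $\bar g(\hat x,\cdot,\hat\eta,c_0)\le0$ on $\Omega$ for some $\hat\eta\in\mathbb R^l$ and $c_0>0$, and fix $\hat c>c_0$. Define $Z$, $M_0$ and $M_1$ from the slack function $a:=-\bar g(\hat x,\cdot,\hat\eta,\hat c)$, and assume that $Z\neq\emptyset$. Put

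$$\hat b(t):=\nabla_xg(\hat x,t)-\sum_{i=1}^l\hat\eta_i\nabla_xv_i(\hat x,t).$$

**Theorem 6.1.** *In this setting, let $\hat x$ be a local minimizer of $f(x)+\rho N(\bar g(x,\cdot,\hat\eta,\hat c))$.*

(i) *Suppose that $M_1=0$, or that $q\ne\infty$, $p>1/2$ and $M_0<\infty$. Then $-\nabla f(\hat x)\in\operatorname{cl}\operatorname{cone}\hat b(Z)$.*

(ii) *Suppose that $q\ne\infty$, $M_0<\infty$ and $\mu(Z)=0$. Then $-\nabla f(\hat x)\in\operatorname{cone}\hat b(Z)$.*

**Proof:** We have

$$\bar g(x,t,\eta,c)=g(x,t)-\min_{w\ge v(x,t)}\Big(\langle\eta,w\rangle+\frac c2\|w\|^2\Big),$$

and the minimizer satisfies $cw_i+\eta_i=[cv_i(x,t)+\eta_i]_+$. Let $w(t)$ be the minimizer at $(\hat x,t,\hat\eta,\hat c)$. Using it as a trial point for $c_0$ gives

$$0\ge\bar g(\hat x,t,\hat\eta,c_0)\ge-a(t)+\tfrac12(\hat c-c_0)\|w(t)\|^2.$$

Thus $a\ge0$ on $\Omega$, and $w=0$ on $Z$. The gradient

$$\nabla_x\bar g(x,t,\hat\eta,\hat c)=\nabla_xg(x,t)-\sum_{i=1}^l[\hat cv_i(x,t)+\hat\eta_i]_+\nabla_xv_i(x,t)$$

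therefore equals $\hat b(t)$ when $x=\hat x$ and $t\in Z$. It also satisfies (L). Now apply Theorems 4.1 and 4.2 and Proposition 3.1 (i) to the SIP with constraint function $\bar g(\cdot,\cdot,\hat\eta,\hat c)$. $\square$
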